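\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathrsfs,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title[Singular measures and feedforward networks]{Singular measures, kernels, and the approximation power of feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine the approximation power of feedforward Neural
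Networks activated by the distribution function of a Cantor measure. With $N$
neurons, the best $L^{p}$-error for $s$-H\"older functions of $d$ variables has
exact order $N^{-s/(1-\alpha)}$, where $\alpha$ is the dimension of the Cantor
set. The exponent does not depend on $d$. For singular measures with
independent, identically distributed digits and no gaps, one finite architecture
approximates every continuous function. For every non-atomic singular measure,
two neurons already have infinite VC-dimension.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The power of a feedforward Neural Network (NN) depends strongly on its
activation function. Every continuous sigmoid gives density \cite{Cy}. For the
activations in common use, each architecture has finite VC-dimension
\cite{MS,BHLM}, and for ReLU the approximation rates on H\"older classes
deteriorate with the number of variables \cite{Ya17}. At the other extreme,
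specially designed activations, or ones with a periodic component, give
exponential rates, or even density at a fixed size
\cite{MP,SYZ,Ya21,ZSY,CWW}.

Jorgensen, Song and Tian \cite{JST} proposed activation functions from a
different source. They are the dipoles of the positive definite kernel
$\mu(E\cap E')$, where $\mu$ is a Cantor-like measure, for example the measure
of an iterated function system (IFS). These functions are monotone sigmoids whose
derivative vanishes almost everywhere. On the basis of an experiment, it is
suggested in \cite[Section 4]{JST} that they may make networks both more
expressive and less prone to overfitting. To our knowledge, neither the
approximation rates nor the VC-dimension of these networks were known.

Our main purpose is to find the exact rates (Theorem \ref{thm:main} and
Corollary \ref{cor:rate}). For a self-similar Cantor set of dimension $\alpha$,
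the optimal $L^{p}$-error with $N$ neurons, $p<\infty$, on $s$-H\"older
functions of $d$ variables, is of order
\[
N^{-s/(1-\alpha)}\qquad\text{for every }d.
\]
For the classical Cantor function this is $N^{-2.709\ldots\,s}$. The upper bound
is attained at a depth independent of $N$, with constants polynomial in $d$,
and the lower bound holds at every depth. Self-similarity is not needed: we
obtain the exact order for every non-atomic measure with porous, uniformly
perfect support. It depends on the support alone, and its exponent is given by
the Assouad dimension. The reason is that the gaps of the Cantor set limit what
the first layer can resolve, while the later layers can do anything at all with
what has been resolved.

The exponent tends to infinity as $\alpha\to1$. We show that at this endpoint,
for instance for the strictly increasing singular functions of Salem \cite{Sa},
a single network with $O(d^{2})$ neurons approximates every continuous function
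uniformly (Theorem \ref{thm:ifs}). Finally, for \emph{every} non-atomic singular
measure, two neurons have infinite VC-dimension (Theorem \ref{thm:vc}). So the
first suggestion of \cite{JST} holds in a strong form, while the second cannot
hold as a distribution-free statement about unconstrained weights.

\section{Neural networks (NN), dipoles, and Cantor sets}\label{sec:nn}

\textbf{Conventions.} Throughout, $\mu$ is a non-atomic Borel probability measure
with support $S\subset[0,1]$, and $\lambda$ is Lebesgue measure. A \emph{copy} of
$S$ is a set $aS+t$ with $a>0$. For $E\subset\R$, set
$E_{\delta}=\{x:\dist(x,E)<\delta\}$. Functions of $d$ variables are considered
on $[0,1]^{d}$ with the $\ell^{\infty}$-metric. We write $\omega(f,\cdot)$ for
the modulus of continuity, and $\Lip_{s}=\{f:\omega(f,t)\le t^{s}\text{ for all }t\}$,
$0<s\le1$.

The relative reproducing kernel Hilbert space $\mathscr{H}_{\mu}$ consists of the
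functions $f$, modulo constants, with $df/d\mu\in L^{2}(\mu)$; see
\cite{AJV,JST}. The dipole which reproduces $f(1)-f(0)$ is
\[
F(x)=\mu\big((-\infty,x]\big).
\]
This is our activation function. It is continuous and nondecreasing, it equals
$0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and for $u<v$,
\begin{equation}\label{eq:supp}
F(u)<F(v)\Longleftrightarrow(u,v)\cap S\neq\emptyset.
\end{equation}

\begin{defn}
A \emph{network} with $l$ hidden layers is a function
\[
g=L_{l+1}\circ F\circ L_{l}\circ\cdots\circ F\circ L_{1},
\]
where the $L_{j}:\R^{n_{j-1}}\to\R^{n_{j}}$ are affine, and $F$ acts on each
coordinate. It has $n_{1}+\dots+n_{l}$ \emph{neurons}. We write $E_{N}(f)_{p}$
for the infimum of $\|f-g\|_{L^{p}([0,1]^{d})}$ over all scalar valued networks,
of any depth, with at most $N$ neurons.
\end{defn}

\begin{problem*}
Find the order of $E_{N}(f)_{p}$ in terms of the geometry of $\mu$.
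\end{problem*}

\begin{defn}
We call $S$ a \emph{uniform Cantor set} if there is an integer $A\ge2$ such that:
\begin{enumerate}
\item[(P)] every interval of length $\rho>0$ contains an open interval of length
$\rho/A$ which misses $S$ (porosity);
\item[(U)] for $y\in S$ and $0<\rho\le1$, there is $y'\in S$ with
$\rho/A\le|y-y'|\le\rho$ (uniform perfectness).
\end{enumerate}
\end{defn}

In Sections \ref{sec:nn} and \ref{sec:rate}, $S$ is a uniform Cantor set. Set
\[
B=8A,\qquad\kappa=1-\frac{1}{2A},\qquad\Lambda=9A+1.
\]
Unless otherwise stated, positive constants $c,C$ depend only on $A$ and $p$.
Every copy of $S$ satisfies (P). Define
\[
\theta(\delta)=\sup\big\{\lambda(S'_{\delta}\cap[0,1]):S'\text{ is a copy of }S\big\},
\qquad\theta_{j}=\theta(B^{-j}).
\]

\begin{lem}\label{lem:decay}
We have $\theta_{0}=1$, and $\theta_{j+1}\le\kappa\theta_{j}$ for $j\ge0$.
\end{lem}

\begin{proof}
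A copy containing $1/2$ gives $\theta_{0}=1$. Fix a copy $S'$, and divide $[0,1]$
into intervals $I$ of length $\rho=B^{-j}/2$, so that $B^{-j-1}=\rho/(4A)$. Each
$I$ contains a gap of length $\rho/A$, whose middle half misses $S'_{B^{-j-1}}$.
Hence this set covers at most the fraction $\kappa$ of $I$. If it meets $I$ at
all, then $I\subset S'_{B^{-j}}$. Now sum over $I$.
\end{proof}

\begin{defn}
Let $J=J(N)$ be the largest $j$ with $N\theta_{j}\ge1$. The \emph{resolution} of
$N$ neurons is $\delta_{N}=B^{-J}$.
\end{defn}

By Lemma \ref{lem:decay}, for $N\ge N'\ge1$,
\begin{equation}\label{eq:J}
J(N)\le C\log N,\qquad J(N)\le J(N')+1+C\log(N/N').
\end{equation}

\begin{example}\label{ex:cantor}
Let $S$ consist of the numbers in $[0,1]$ having a base $b$ expansion with digits
in a given set of $m$ digits, $2\le m<b$. Put $\alpha=\log m/\log b$. A missing
digit gives (P), and changing one digit gives (U). An interval of length at most
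$b^{-k}$ meets $O(1)$ of the $b$-adic intervals of level $k$. The part of $S$
belonging to each of them is covered by $m^{j}$ intervals of level $k+j$, all of
which meet $S$. So $\theta(\delta)\asymp\delta^{1-\alpha}$, and
\[
\delta_{N}\asymp N^{-1/(1-\alpha)}.
\]
\end{example}

\begin{rem}\label{rem:assouad}
In general, let $M(\delta)$ be the least number such that, for every interval
$I$, the set $S\cap I$ is covered by $M(\delta)$ intervals of length
$\delta\lambda(I)$. Then $\theta(\delta)\asymp\delta M(\delta)$. The function $M$
is submultiplicative, so $\alpha=\lim_{\delta\to0}\log M(\delta)/\log(1/\delta)$
exists. This is the Assouad dimension of $S$; see \cite{Fr}. Lemma
\ref{lem:decay} gives $\alpha<1$, and $\delta_{N}=N^{-1/(1-\alpha)+o(1)}$.
\end{rem}

\subsection{What the first layer cannot see}

\begin{lem}\label{lem:flat}
Let $j\ge1$ and $\eta=B^{-j}\delta_{N}/d$. A network with at most $N$ neurons in
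its first layer is constant on $x+(-\eta,\eta)^{d}$, for all $x\in[0,1]^{d}$
outside a set of measure at most $\kappa^{j-1}$.
\end{lem}

\begin{proof}
By \eqref{eq:supp}, a neuron $F(w\cdot x+t)$ with $w\ne0$ is constant on this
cube unless $\dist(w\cdot x+t,S)<d\eta\|w\|_{\infty}$. Choose $k$ with
$|w_{k}|=\|w\|_{\infty}$, and fix the other coordinates. Then the condition says
that $x_{k}$ (or $1-x_{k}$, if $w_{k}<0$) is within $d\eta$ of a copy of $S$. So
it holds on a set of measure at most $\theta_{J+j}$. Finally,
$N\theta_{J+j}\le\kappa^{j-1}N\theta_{J+1}<\kappa^{j-1}$.
\end{proof}

\subsection{What the first layer can see}

We now locate a point by asking which copies of $S$ lie near it. Covering by
few translates of a thin set is a classical theme; compare \cite{Lo}. Here the
translates must also separate points, and this is a consequence of porosity.

\begin{lem}\label{lem:sep}
For $0<\delta\le1$ there is a random copy $\widetilde S$ of $S$ with the following
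property. If $x,x'\in[0,1]$ and $|x-x'|\ge\Lambda\delta$, then, with probability
at least $c\,\theta(\delta)$,
\begin{equation}\label{eq:sep}
\dist(x,\widetilde S)<\delta/2\quad\text{and}\quad\dist(x',\widetilde S)>5\delta/2.
\end{equation}
\end{lem}

\begin{proof}
Choose a copy $S'$ with $\lambda(S'_{\delta}\cap[0,1])\ge\theta(\delta)/2$. Let
$\widetilde S=S'+t$, with $t$ uniform in $[-3A-3,3A+3]$. Put $\ell=x'-x$,
$D(u)=\dist(u,S')$, and
\[
G=\{y\in S'\cap[-3A,3A+1]:D(y+\ell)\ge3\delta\}.
\]

Let $u\in S'_{\delta}\cap[0,1]$. By (P), there is a gap of length $3|\ell|$
between $u$ and $u+3A\ell$. So one of the numbers $D(u+i\ell)$, $0\le i\le3A$, is
at least $|\ell|\ge\Lambda\delta$. As $D(u)<\delta$, there is a first $i<3A$ with
\[
D(u+(i+1)\ell)\ge D(u+i\ell)+3\delta,
\]
and for this $i$ we have $D(u+i\ell)<\Lambda\delta\le1$. If $y\in S'$ is nearest
to $u+i\ell$, the triangle inequality gives $y\in G$. Hence
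\[
S'_{\delta}\cap[0,1]\subset\bigcup_{0\le i<3A}(G_{\Lambda\delta}-i\ell).
\]
Each component of $G_{\delta/2}$ has length at least $\delta$, so
$\lambda(G_{\Lambda\delta})\le2\Lambda\,\lambda(G_{\delta/2})$. Therefore
$\lambda(G_{\delta/2})\ge\theta(\delta)/(12A\Lambda)$. Finally, \eqref{eq:sep}
holds for all $t\in x-G_{\delta/2}$, and this set lies in the range of $t$.
\end{proof}

A \emph{test of radius} $\rho$ is the indicator function of $S'_{\rho}$, for a
copy $S'$. For a list of tests $\pi:[0,1]\to\{0,1\}^{n}$, set
\[
r_{\pi}(x)=\sup\{|x-x'|:x'\in[0,1],\ \pi(x')=\pi(x)\}.
\]

\begin{lem}\label{lem:tests}
Let $N\ge2$ and $1\le p<\infty$.
\begin{enumerate}
\item There is a list $\pi$ of $n$ tests of radii at least $\delta_{N}$, with
$N\le n\le CN$, such that $\|r_{\pi}\|_{p}\le C\delta_{N}$.
\item There are copies $S^{1},\dots,S^{n}$, with $N\le n\le CN\log N$, such that,
for every $\rho\in[\delta_{N},2\delta_{N}]$, their tests of radius $\rho$ form a
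list with $r_{\pi}\le C\delta_{N}$ everywhere.
\end{enumerate}
In both cases $\pi$ takes at most $n^{m}$ values, where $m$ depends only on $A$.
\end{lem}

\begin{proof}
Adding tests does no harm, so we may ignore the condition $n\ge N$.

(1) For $1\le j\le J$, take
\[
n_{j}=\big\lceil C_{1}(J-j+1)/\theta_{j}\big\rceil
\]
independent tests of radius $B^{-j}$, using Lemma \ref{lem:sep} with
$\delta=B^{-j}$. Here $C_{1}$ is chosen so that $e^{-cC_{1}}\le1/(2B^{p})$, with
$c$ from that lemma. As $1/\theta_{j}\le\kappa^{J-j}N$, we get
$\sum_{j}n_{j}\le CN$.

Fix $x$. The set of $x'\in[0,1]$ with $\Lambda B^{-j}<|x-x'|\le\Lambda B^{1-j}$ is
covered by $C$ closed intervals of radius $B^{-j}/2$ with centers in that set. If
\eqref{eq:sep} holds for one of the centers, then the test separates $x$ from the
whole interval. So the probability that $\pi(x')=\pi(x)$ for some $x'$ in the set
is at most $Ce^{-cn_{j}\theta_{j}}\le C(2B^{p})^{-(J-j+1)}$. Consequently,
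\[
\mathbb{E}\,r_{\pi}(x)^{p}\le(\Lambda\delta_{N})^{p}
+C\sum_{j=1}^{J}(\Lambda B^{1-j})^{p}(2B^{p})^{-(J-j+1)}\le C\delta_{N}^{p}.
\]
Integrate in $x$, and choose a realization no worse than the mean.

(2) Take $n=\lceil CN\log N\rceil$ independent copies from Lemma \ref{lem:sep},
with $\delta=\delta_{N}$. By \eqref{eq:J}, the grid $\delta\Z\cap[0,1]$ has at
most $N^{C}$ points. Since $\theta(\delta)\ge1/N$, a union bound gives a
realization in which every pair of grid points at distance at least
$\Lambda\delta$ satisfies \eqref{eq:sep} for one of the copies. Every point of
$[0,1]$ is within $\delta/2$ of the grid. So $r_{\pi}\le(\Lambda+1)\delta$ for
each radius in $[\delta,2\delta]$.

Lastly, each test has $O(1/\delta_{N})$ discontinuities in $[0,1]$. So $\pi$ takes
$O(n/\delta_{N})$ values, and $1/\delta_{N}\le n^{C}$ by \eqref{eq:J}.
\end{proof}

\section{Neural Network-approximation from Cantor-like activation functions}\label{sec:rate}

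In the previous section we saw that a first layer of $N$ neurons resolves
distances of order $\delta_{N}$, and no smaller. Below we show that the other
layers cost no more than the first.

\begin{thm}\label{thm:main}
Let $\mu$ be any non-atomic probability measure whose support is a uniform Cantor
set. Let $1\le p<\infty$, $d\ge1$, $N\ge2$, and $f\in C([0,1]^{d})$.
\begin{enumerate}
\item There is a network $g$ with at most $Cd$ hidden layers and $Cd^{2}N$
neurons such that
\[
\|f-g\|_{p}\le Cd^{1/p}\,\omega(f,\delta_{N}).
\]
\item There is a network $g$ with at most $Cd$ hidden layers and $Cd^{3}N\log N$
neurons such that
\[
\|f-g\|_{\infty}\le C\,\omega(f,\delta_{N}).
\]
\end{enumerate}
\end{thm}

\begin{cor}[exact rates]\label{cor:rate}
Let $\mu$, $p$ and $d$ be as above, and $0<s\le1$. With constants independent of
$N$,
\begin{equation}\label{eq:rate}
\sup_{f\in\Lip_{s}}E_{N}(f)_{p}\asymp\delta_{N}^{s}.
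\end{equation}
Moreover, $E_{N}(f)_{p}\asymp\delta_{N}$ for every nonconstant
$f\in C^{1}([0,1]^{d})$.
\end{cor}

So an arbitrary Lipschitz function of $d$ variables is no harder to approximate,
in order, than the coordinate function $x_{1}$.

\subsection{Tables stored in a point of the Cantor set}

Encoding data in a Cantor set is an idea from Siegelmann and Sontag \cite{SS}. We
read the data by probing the gaps near one point, at a scale which serves as the
address. A finite set $Z\subset(0,1]$ is called \emph{$\Gamma$-lacunary} if
$z'\le z/\Gamma$ whenever $z'<z$ are in $Z$.

\begin{lem}\label{lem:store}
Let $Z$ be $32A^{2}$-lacunary, and let $\chi:Z\to\{0,1\}$. Then there are
$y\in S$ and $R>0$ such that
\[
\chi(z)=F\Big(R\big[F(y+z)-F\big(y+\tfrac{z}{4A}\big)\big]\Big),\qquad z\in Z.
\]
\end{lem}

\begin{proof}
List $Z$ as $z_{1}>\dots>z_{M}$, and start from any $y_{0}\in S$. We choose
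$y_{k}\in S$ with $|y_{k}-y_{k-1}|\le2Az_{k}$, as follows.

If $\chi(z_{k})=0$, use (P) to find a gap of length $2z_{k}$ in
$[y_{k-1},y_{k-1}+2Az_{k}]$, and let $y_{k}$ be the last point of $S$ to its
left. Then $(y_{k},y_{k}+2z_{k})$ misses $S$.

If $\chi(z_{k})=1$, apply (U) at $y_{k-1}$ with $\rho=z_{k}/2$, and let $y_{k}$ be
the smaller of the two points. Then $S$ meets
$[y_{k}+z_{k}/(2A),\,y_{k}+z_{k}/2]$.

Put $y=y_{M}$. Then $|y-y_{k}|\le2A\sum_{l>k}z_{l}\le z_{k}/(8A)$. Hence
$(y+z_{k}/(4A),\,y+z_{k})$ meets $S$ exactly when $\chi(z_{k})=1$. By
\eqref{eq:supp}, any large $R$ will do.
\end{proof}

We need many more addresses than neurons. The next lemma lets each layer multiply
their number.

\begin{lem}\label{lem:scale}
There is $y_{*}\in S$ such that $G(z)=F(y_{*}+z)-F(y_{*}-z)$ satisfies
\[
0<G\big(z/(8B^{2})\big)\le G(z)/2,\qquad0<z\le1.
\]
\end{lem}

\begin{proof}
We construct nested closed intervals $I_{k}$ of radius $B^{-k}$, with centers
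$y_{k}\in S$. Take any $y_{0}\in S$. Given $y_{k}$, apply (U) with
$\rho=B^{-k}/2$ to get $y'$. The intervals of radius $B^{-k-1}$ about $y_{k}$ and
$y'$ are disjoint, and they lie within $\frac34B^{-k}$ of $y_{k}$. Let $I_{k+1}$
be one of smaller mass, so $\mu(I_{k+1})\le\mu(I_{k})/2$. Let $y_{*}\in S$ be the
common point of all $I_{k}$. Then $G(z)>0$ for $z>0$.

Given $z$, choose $k\ge1$ with $2B^{-k}\le z<2B^{1-k}$. The interval of radius $z$
about $y_{*}$ contains $I_{k}$. The one of radius $z/(8B^{2})<\frac14B^{-k-1}$ is
contained in $I_{k+1}$. This proves the lemma.
\end{proof}

\begin{lem}\label{lem:table}
Let $n\ge2$ and $m\ge1$ be integers, and let $\Pi\subset\{0,1\}^{n}$ have at most
$n^{m}$ elements. Every map $\Pi^{d}\to\{0,1\}^{q}$ is computed exactly by the
last hidden layer of a network with $O(md)$ hidden layers and
$O(m^{2}d^{2}n+q)$ neurons.
\end{lem}

\begin{proof}
Since $F(0)=0$ and $F(1)=1$, one neuron copies a bit to the next layer.

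\emph{Step 1: digits.} Choose $w$ uniformly in $\{0,\dots,n^{2m}\}^{n}$. Two given
elements of $\Pi$ have the same inner product with $w$ with probability less than
$n^{-2m}$. So for some $w$ the map $h(\xi)=w\cdot\xi$ is injective on $\Pi$. Write
$h=\sum_{l<k}i_{l}n^{l}$ in base $n$, with $k=2m+2$. As in the bit extraction of
\cite{BM}, we find the digits from the top, one per layer. The neurons
\[
F\Big(h-\sum_{l'>l}i_{l'}n^{l'}-in^{l}+1\Big),\qquad1\le i<n,
\]
are the indicators of $i_{l}\ge i$. Hence $i_{l}$, and the indicators of
$i_{l}=i$, are affine functions of them. We do this for the $d$ arguments in
parallel, and copy all bits forward. The input is now identified by a word in
$\{0,\dots,n-1\}^{T}$, $T=kd$, which we denote by $(j_{1},\dots,j_{T})$.

\emph{Step 2: addresses.} With $G$ from Lemma \ref{lem:scale}, put
\[
z_{0}=1,\qquad z_{t}=G\big(a_{t}^{j_{t}}z_{t-1}\big),\quad1\le t\le T.
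\]
We claim that, for every $\Gamma\ge2$, one can choose $a_{1},\dots,a_{T}\in(0,1)$
so that the $n^{T}$ values of $z_{T}$ are distinct and form a $\Gamma$-lacunary
set. This is clear for $T=0$. For the inductive step, let
$\Gamma'=(8B^{2})^{\lceil\log_{2}\Gamma\rceil}$, and apply the claim for $T-1$ and
$\Gamma'$. Let $a_{T}$ be the least value of $z_{T-1}$, divided by $\Gamma'$. The
numbers $a_{T}^{j}z_{T-1}$ are then distinct and $\Gamma'$-lacunary. By Lemma
\ref{lem:scale}, their images under $G$ are distinct and $\Gamma$-lacunary.

One layer of $2n$ neurons computes $z_{t}$ from $z_{t-1}$. Indeed, if $e_{j}$ is
the indicator of $j_{t}\ne j$, then
\[
z_{t}=\sum_{j=0}^{n-1}\Big[F\big(y_{*}+a_{t}^{j}z_{t-1}-3e_{j}\big)
-F\big(y_{*}-a_{t}^{j}z_{t-1}-3e_{j}\big)\Big].
\]

\emph{Step 3: reading.} Take $\Gamma=32A^{2}$. By Lemma \ref{lem:store}, each of
the $q$ output bits is computed from $z_{T}$ by three neurons in two layers. Each
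of the preceding $k+T$ layers has $O(kdn)$ neurons.
\end{proof}

\subsection{Proofs of the rates}

For a copy $S'=aS+t$, the difference
\[
F\Big(\frac{x-t+\rho}{a}\Big)-F\Big(\frac{x-t-\rho}{a}\Big)
\]
is positive exactly on $S'_{\rho}$. Given $0<\eta<\rho$, divide it by its minimum
on the compact set $\{\dist(\cdot,S')\le\rho-\eta\}$, and apply $F$. In this way,
three neurons in two layers compute a \emph{soft test} $T_{\rho}:\R\to[0,1]$ with
\begin{equation}\label{eq:soft}
T_{\rho}(x)=\begin{cases}
1&\text{if }\dist(x,S')\le\rho-\eta,\\
0&\text{if }\dist(x,S')\ge\rho.
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $f$ is not constant. After an affine change of the output,
$\min f=0$ and $\omega(f,\delta_{N})=1$. Then $\omega(f,t)\le1+t/\delta_{N}$, so
the integer $\lfloor f\rfloor$ has at most $q\le C\log N$ binary digits.

Let $\pi$ be a list from Lemma \ref{lem:tests}. Choose a point in each fiber of
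$\pi$, and let $t^{*}$ be the point chosen in the fiber of $t$. The function
$f_{\pi}(x)=\lfloor f(x_{1}^{*},\dots,x_{d}^{*})\rfloor$ satisfies
\begin{equation}\label{eq:step}
|f(x)-f_{\pi}(x)|\le2+\max_{k}r_{\pi}(x_{k})/\delta_{N}.
\end{equation}
By Lemma \ref{lem:table}, its binary digits are computed from
$\pi(x_{1}),\dots,\pi(x_{d})$ with $Cd$ layers and $Cd^{2}n$ neurons.

(1) Take $\pi$ from Lemma \ref{lem:tests}(1), so that
$\|f-f_{\pi}\|_{p}\le Cd^{1/p}$. Replace the tests by soft tests. The resulting
network equals $f_{\pi}$ outside a set whose measure tends to $0$ with $\eta$,
and its values lie in $[0,2^{q}]$. Take $\eta$ small.

(2) We use $d+1$ lists with disjoint exceptional sets, as in the proof of
Kolmogorov's theorem \cite{Ko}. Take the copies $S^{i}$ from Lemma
\ref{lem:tests}(2). The set
\[
X(\rho)=\{t\in[0,1]:\dist(t,S^{i})=\rho\text{ for some }i\}
\]
is finite for $\rho>0$, and each $t$ belongs to at most $n$ of these sets. So we
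can successively choose $\rho_{0},\dots,\rho_{d}\in[\delta_{N},2\delta_{N}]$ with
the $X(\rho_{r})$ pairwise disjoint. By compactness, for small $\eta$ the sets
\[
X_{r}=\{t\in[0,1]:|\dist(t,S^{i})-\rho_{r}|\le2\eta\text{ for some }i\}
\]
are also pairwise disjoint. Let $\pi_{r}$ be the list of radius $\rho_{r}$. Let
$\beta_{r,l}$, $0\le l<q$, be the outputs of the network for the digits of
$f_{\pi_{r}}$, when it is fed with the soft tests $T^{i}_{\rho_{r}}(x_{k})$.

By \eqref{eq:soft}, the function $T^{i}_{\rho_{r}+\eta}-T^{i}_{\rho_{r}-\eta}$ is
nonnegative, and it vanishes on $[0,1]\setminus X_{r}$. It equals $1$ wherever
$T^{i}_{\rho_{r}}$ differs from the exact test. Put
\[
\gamma_{r}(x)=F\Big(1-\sum_{i,k}\big(T^{i}_{\rho_{r}+\eta}-T^{i}_{\rho_{r}-\eta}\big)(x_{k})\Big).
\]
If $\gamma_{r}(x)>0$, then the $\beta_{r,l}(x)$ are exactly the digits of
$f_{\pi_{r}}(x)$. The $d$ coordinates of $x$ meet at most $d$ of the sets
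$X_{r}$, so $\gamma_{r}(x)=1$ for some $r$.

Carry $\gamma_{0}+\dots+\gamma_{r}$ forward to the layer of the $\beta_{r,l}$, by
applying $F$ once in each layer, and call the result $W_{r}$. With $W_{-1}=0$, we
have
\[
0=W_{-1}\le W_{0}\le\dots\le W_{d}=1,\qquad
W_{r}=W_{r-1}\ \text{ if }\gamma_{r}=0.
\]
One more layer computes
\[
g=\sum_{r=0}^{d}\sum_{l<q}2^{l}\big[F(\beta_{r,l}+W_{r}-1)-F(\beta_{r,l}+W_{r-1}-1)\big].
\]
The terms with $\gamma_{r}=0$ vanish, whatever the values of $\beta_{r,l}$. In
the others we use $F(\beta+W-1)=\beta F(W)$, valid for $\beta\in\{0,1\}$ and
$W\in[0,1]$. Thus
\[
g=\sum_{r=0}^{d}\big(F(W_{r})-F(W_{r-1})\big)f_{\pi_{r}}.
\]
This is a convex combination at each point, so $|f-g|\le C$ by \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
For the upper bounds, apply Theorem \ref{thm:main}(1) with
$N'=\lfloor N/(Cd^{2})\rfloor$, and note that $\delta_{N'}=O(\delta_{N})$ by
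\eqref{eq:J}. If $N'<2$, use a constant function.

For the lower bounds, let $g$ have at most $N$ neurons, and let $j$ and $\eta$ be
as in Lemma \ref{lem:flat}. Suppose that $v$ is a vector of length $\eta/2$, that
$\Omega$ and $\Omega+v$ lie in $[0,1]^{d}$, and that $|f(x+v)-f(x)|\ge\tau$ on
$\Omega$. Outside the exceptional set of the lemma we have $g(x+v)=g(x)$. Hence
\begin{equation}\label{eq:lower}
2\|f-g\|_{p}\ge2\|f-g\|_{1}\ge\tau\big(\lambda(\Omega)-\kappa^{j-1}\big).
\end{equation}

For \eqref{eq:rate}, fix $j$ with $\kappa^{j-1}\le1/6$. Take
\[
f(x)=\frac{\eta^{s}}{2\pi}\sin\frac{2\pi x_{1}}{\eta}\in\Lip_{s},
\]
with $v$ along the first axis. Let $\Omega$ be the set where $x_{1}\le1/2$ and the
sine has modulus at least $1/2$. Then $\lambda(\Omega)=1/3$, and we may take
$\tau=\eta^{s}/(2\pi)$.

If $f$ is $C^{1}$ and not constant, some partial derivative has modulus at least
$c_{f}>0$ on a neighborhood of a closed cube $\Omega\subset(0,1)^{d}$. Fix $j$ so
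large that $\kappa^{j-1}\le\lambda(\Omega)/2$, and that this neighborhood contains
all points within $B^{-j}$ of $\Omega$. Then \eqref{eq:lower} applies with $v$
along the corresponding axis, and $\tau=c_{f}\eta/2$.
\end{proof}

\section{Applications to IFS measures, and to overfitting}\label{sec:ifs}

We now drop the assumption that $S$ is a uniform Cantor set. Fix an integer
$b\ge2$, and probabilities $p_{0},\dots,p_{b-1}$, at least two of them positive.
The IFS measure of the maps $x\mapsto(x+e)/b$, $0\le e<b$, with these weights is
the law $\mu$ of a number with independent base $b$ digits, each equal to $e$
with probability $p_{e}$.

\begin{thm}\label{thm:ifs}
Let $\mu$ be such a measure, and let $d\ge1$.
\begin{enumerate}
\item If exactly $m<b$ of the weights are positive, and $\alpha=\log m/\log b$,
then, for $1\le p<\infty$ and $0<s\le1$,
\[
\sup_{f\in\Lip_{s}}E_{N}(f)_{p}\asymp N^{-s/(1-\alpha)}.
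\]
\item If the weights are all positive, but not all equal, then the networks with
ten hidden layers and $36b(d+1)(2d+1)$ neurons, in one fixed architecture, are
dense in $C([0,1]^{d})$.
\end{enumerate}
\end{thm}

Part (1) is Corollary \ref{cor:rate} together with Example \ref{ex:cantor}. For
the two-digit Cantor measures of scale $3$ and scale $4$ discussed in \cite{JST},
the value of $1/(1-\alpha)$ is $\log3/\log(3/2)$ and $2$, respectively.

\begin{rem}
In the one remaining case, $\mu=\lambda$ on $[0,1]$, and $F$ is a difference of
two ReLU functions. Networks with $N$ neurons then have VC-dimension $O(N^{3})$
for fixed $d$ \cite{BHLM}. By the argument of \cite{Ya17}, their uniform error on
$\Lip_{s}$ is at least a constant times $N^{-3s/d}$. So in this family, Lebesgue
measure is the only one for which the exponent deteriorates with $d$.
\end{rem}

\subsection{Measures without gaps}

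Here we assume the hypothesis of Theorem \ref{thm:ifs}(2). Then $F$ is a
homeomorphism of $[0,1]$, and $\mu$ is singular by the law of large numbers.

The plan of the proof is that of \cite{Ya21,ZSY}: quantize the input, make the
levels rationally independent, and fit arbitrary values by Kronecker's theorem.
Those papers use a periodic part of the activation, and smooth parts for
arithmetic. Our $F$ has neither. We use instead the dependence of the mass of a
short interval on the digits of its position.

\begin{lem}\label{lem:indep}
Given distinct reals $q_{1},\dots,q_{M}$, there are $a,t$ such that the numbers
$F(aq_{i}+t)$ lie in $(0,1)$ and are linearly independent over $\mathbb{Q}$.
\end{lem}

\begin{proof}
Consider the nonempty open set of $(a,t)$ with all $aq_{i}+t\in(0,1)$. If the
lemma fails, then by Baire's theorem a single relation
$\sum_{i}n_{i}F(aq_{i}+t)=0$ holds on a nonempty open subset, say with
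$n_{1}\ne0$. Apply $\prod_{i\ge2}(\partial_{a}-q_{i}\partial_{t})$ in the sense of
distributions. We find that $F^{(M-1)}=0$ on a subinterval of $(0,1)$, so $F$ is
a polynomial there. This is impossible for a strictly increasing singular
function.
\end{proof}

\begin{lem}\label{lem:fit}
Let $v_{1},\dots,v_{M}\in(0,1)$ be linearly independent over $\mathbb{Q}$. Then
every $\tau\in(0,\infty)^{M}$ is a limit of vectors
\begin{equation}\label{eq:fit}
\Big(R\big[F(av_{i}+t+h)-F(av_{i}+t)\big]\Big)_{i=1}^{M},\qquad R,a,t,h\in\R.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: masses of intervals.} For an integer $n\ge0$, let $\sigma(n)$ be the
sum of $\log(p_{e}/p_{0})$ over its base $b$ digits $e$. Define a positive
continuous function on $[0,\infty)$ by
\[
\varphi(n+u)=e^{\sigma(n)}(1-F(u))+e^{\sigma(n+1)}F(u),\qquad0\le u\le1.
\]
By self-similarity,
\begin{align}
F\big((Y+1)b^{-k}\big)-F\big(Yb^{-k}\big)&=p_{0}^{k}\varphi(Y),
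&&0\le Y\le b^{k}-2,\label{eq:phi1}\\
\varphi(nb^{L}+Y)&=e^{\sigma(n)}\varphi(Y),
&&0\le Y\le b^{L}-1.\label{eq:phi2}
\end{align}
The range of $\log\varphi$ on $(0,b^{L}-1)$ is an interval of length at least
$L\log(\max p_{e}/\min p_{e})$. So we can fix $L$, and points
$Y_{i}\in(0,b^{L}-1)$, such that $(\varphi(Y_{i}))_{i}$ is proportional to $\tau$.

Given $\varepsilon>0$, we shall find a real $a\ge0$ and an integer $t\ge0$ such
that, with $m_{i}=\lfloor av_{i}\rfloor$,
\begin{equation}\label{eq:goal}
|av_{i}-m_{i}-Y_{i}b^{-L}|<\varepsilon,\qquad
|\sigma(m_{i}+t)-\sigma(m_{1}+t)|<\varepsilon\qquad\text{for all }i.
\end{equation}
This suffices. By \eqref{eq:phi2}, suitable multiples of
$(\varphi(b^{L}(av_{i}+t)))_{i}$ then tend to $\tau$ as $\varepsilon\to0$. By
\eqref{eq:phi1}, with $k$ large, these vectors have the form \eqref{eq:fit}. We
may assume that $\varepsilon<Y_{i}b^{-L}<1-\varepsilon$ for all $i$.

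\emph{Step 2: a switch.} Let
\[
H=\{\sigma(u+w)-\sigma(u+w'):u,w,w'\in\Z_{\ge0},\ \sigma(w)=\sigma(w')\}.
\]
This is a subgroup of $\R$: exchange $w$ and $w'$ for negatives, and use separate
blocks of digits for sums. Taking $w'=b^{k}w$ with $b^{k}>u$, we see that
$\sigma(u+w)-\sigma(u)-\sigma(w)\in H$. So $\sigma(n)\equiv n\sigma(1)$ modulo
$H$. Since $\sigma(b)=\sigma(1)$, we get $(b-1)\sigma(1)\in H$, and
\begin{equation}\label{eq:cong}
\sigma(n)-\sigma(n')\in H\quad\text{whenever }b-1\text{ divides }n-n'.
\end{equation}
It also follows that $H\ne\{0\}$, since $\sigma$ is not identically zero. So $H$
is cyclic or dense. Let $\Delta$ be its positive generator in the first case, and
an element of $H\cap(0,\varepsilon)$ in the second. Fix $u,w,w'$ with
\[
\sigma(w)=\sigma(w'),\qquad\sigma(u+w)-\sigma(u+w')=\Delta,
\]
and fix an integer $P$ with $P\Delta\ge1+2|\sigma(1)|$.

A \emph{window} is a block of $W$ consecutive digit positions. It consists of one
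\emph{guard} position, the lowest, and $MP$ \emph{slots}, each long enough to
hold $u+w$ and $u+w'$. Assign $P$ slots to each index $i$. Let $U_{i}<b^{W}$ be
the integer with $u$ in the slots assigned to $i$, and zeros elsewhere.

\emph{Step 3: the choice of $a$.} By Kronecker's theorem, the ray
$\{a(v_{1},\dots,v_{M}):a\ge0\}$ is dense modulo $\Z^{M}$. Choose $R_{0}$ so that
its part with $a\le R_{0}$ comes closer than
$\min(b^{-W}/4,\varepsilon/b)$ to every point, in the $\ell^{\infty}$-metric. Fix
$D>W$ with $2bR_{0}<b^{D-W}/4$, and let $T$ be large.

Start with $a=0$. For $k=T,T-1,\dots,1$, add to $a$ a number in
$[0,R_{0}b^{kD}]$, so that every $av_{i}b^{-kD}$ is within $b^{-W}/4$ of
$(U_{i}+\frac12)b^{-W}$ modulo $1$. Finally add a number in $[0,R_{0}(b-1)]$, so
that every $av_{i}$ is within $\varepsilon$ of $Y_{i}b^{-L}$ modulo $b-1$. The
additions after step $k$ total at most $2bR_{0}b^{(k-1)D}<b^{kD-W}/4$.

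Therefore the first half of \eqref{eq:goal} holds, $b-1$ divides $m_{i}$, and
$m_{i}<b^{(T+1)D}$. Moreover, for $1\le k\le T$, the digits of $m_{i}$ in the
window of positions $kD-W,\dots,kD-1$ form the integer $U_{i}$.

\emph{Step 4: the choice of $t$.} The integer $t$ will have $(T+1)D$ digit
positions. In each window, put $0$ in the guard position, and $w$ or $w'$ in each
slot. When $m_{i}$ and $t$ are added, a carry entering a window stops at the
guard, and no carry leaves the window. Hence
\[
\sigma(m_{i}+t)=\sigma_{0}+X_{i}+Z_{i}+k_{i}\Delta.
\]
Here $\sigma_{0}$ is a constant. The term $X_{i}$ comes from the positions below
$(T+1)D$ which are outside the windows, and $Z_{i}$ comes from the guards and the
last carry. Neither depends on the choices in the slots. The number
$k_{i}\in\{0,\dots,PT\}$ counts the slots assigned to $i$ in which we put $w$, so
the $k_{i}$ can be prescribed independently.

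Choose the digits of $t$ outside the windows independently and uniformly. For
each fixed $i$, the corresponding digits of $m_{i}+t$ are again independent and
uniform, as one sees by revealing them from the lowest position upward. So all
$X_{i}$ have the same mean, and variance $O(DT)$. Since $D$ and $M$ are fixed,
Chebyshev's inequality gives, for large $T$, a choice with $|X_{i}-X_{j}|\le T$
for all $i,j$. Also $|Z_{i}-Z_{j}|\le(T+1)|\sigma(1)|$.

Thus the numbers $X_{i}+Z_{i}$ differ by at most $PT\Delta$. We can therefore
choose the $k_{i}$ so that the numbers $\sigma(m_{i}+t)$ differ by less than
$\Delta$. If $H$ is dense, this gives the second half of \eqref{eq:goal}. If
$H=\Delta\Z$, these numbers are equal, by \eqref{eq:cong}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ifs}(2)]
We first treat one variable, with five hidden layers and $36b$ neurons. We may
assume $f:[0,1]\to[0,1]$. Put $\psi=F^{-1}\circ f$, which is continuous, and let
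$\varepsilon>0$.

Choose a digit $e$ with $\varrho=p_{e+1}/p_{e}\ne1$. For $h=b^{-k}$, $k$ large,
set
\[
Q(y)=F(y+h)-\varrho F(y).
\]
On a \emph{cell} $I=[nh,(n+1)h]\subset[0,1-h]$ we have
\[
Q(nh+uh)=Q(nh)+\big(\mu(I+h)-\varrho\mu(I)\big)F(u),\qquad0\le u\le1.
\]
So $Q$ is either constant or strictly monotone on $I$. In the first case we call
$I$ \emph{flat}. This happens whenever the last digit of $n$ is $e$. Moreover,
$Q\to(1-\varrho)F$ uniformly as $k\to\infty$. So the diameters of the level sets
of $Q$ in $[0,1]$ tend to $0$ uniformly.

For $y\in[\frac14,\frac34]$, and a large constant $R$, put
\[
\gamma(y)=F\Big(1-\sum_{\xi,\xi'\in\{-1,1\}}F\big(\xi R\,[Q(y+\xi'h/4)-Q(y)]\big)\Big).
\]
Then $\gamma=1$ on the middle half of every flat cell. If $y$ lies in a cell which
is not flat, then so does one of $y\pm h/4$, and the corresponding difference is
bounded away from $0$ by compactness. So for large $R$ we have $\gamma=0$ outside
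the flat cells.

Let $y_{r}(x)=(1+x)/4+rh/2$ and $\gamma_{r}=\gamma\circ y_{r}$, for
$1\le r\le2b$. These shifts run through the period $bh$ in steps $h/2$. Hence, for
every $x\in[0,1]$, some $\gamma_{r}(x)$ equals $1$.

On the set $\{\gamma_{r}>0\}$, the function $Q\circ y_{r}$ takes finitely many
values. For large $k$, the oscillation of $\psi$ on each of its level sets is less
than $\varepsilon/2$. A neuron in the second layer maps these values injectively
into $(0,1)$. By Lemma \ref{lem:indep}, a neuron in the third layer makes them
rationally independent. Apply Lemma \ref{lem:fit} with targets taken from the
values of $\psi+1$, and subtract $1$. This gives an affine combination $\psi_{r}$
of two neurons in the fourth layer, such that
\[
|\psi_{r}-\psi|<\varepsilon\quad\text{on }\{\gamma_{r}>0\}.
\]
The fourth layer also computes $W_{r}=F(\gamma_{1}+\dots+\gamma_{r})$. Put
$W_{0}=0$, and note that $W_{2b}=1$. The fifth layer gives
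\[
g=\sum_{r=1}^{2b}\big[F(\psi_{r}+W_{r}-1)-F(\psi_{r}+W_{r-1}-1)\big].
\]
If $\gamma_{r}=0$, the $r$-th term vanishes, whatever the value of $\psi_{r}$.
Replacing every $\psi_{r}$ by $\psi$ therefore changes $g$ by at most
$4b\,\omega(F,\varepsilon)$. The sum then telescopes to $F(\psi)-F(\psi-1)=f$. For
each $r$, the five layers use $6$, $5$, $2$, $3$ and $2$ neurons, so the total is
$36b$.

For $d>1$ we proceed as in \cite{MP}. By Kolmogorov's theorem \cite{Ko}, every
$f\in C([0,1]^{d})$ has the form
\[
f(x)=\sum_{j=0}^{2d}\Phi_{j}\Big(\sum_{k=1}^{d}\phi_{jk}(x_{k})\Big),
\]
with continuous functions $\Phi_{j},\phi_{jk}$ of one variable. (For $d=1$ this is
trivial.) Approximate these $(d+1)(2d+1)$ functions as above, using for each
$\Phi_{j}$ a compact interval whose interior contains the range of its argument.
\end{proof}

\subsection{Overfitting}

A family of real functions \emph{shatters} a finite set if it realizes every
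pattern of signs on it. Its VC-dimension is the supremum of the sizes of the
shattered sets. Sontag \cite{So} constructed a particular sigmoid for which two
neurons have infinite VC-dimension. Hieronymi and Walsberg \cite{HW} obtained
related combinatorial complexity from arbitrary Cantor sets, using formulas with
quantifiers. For singular activations, neither a special construction nor
quantifiers are needed.

\begin{thm}\label{thm:vc}
Let $\mu$ be any non-atomic probability measure on $[0,1]$ which is singular with
respect to $\lambda$. Then the two-neuron networks
\[
g_{y,y'}(x)=F(x+y)-F(x+y')-F(y)+F(y'),\qquad y,y'\in S,
\]
shatter arbitrarily large subsets of $(0,1)$.
\end{thm}

\begin{proof}
Let $U$ be an open interval which meets $S$. We claim that, for all small $h>0$,
there are $y_{+},y_{-}\in U\cap S$ with
\begin{equation}\label{eq:vc}
F(y_{-}+h)-F(y_{-})<h<F(y_{+}+h)-F(y_{+}).
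\end{equation}

Since $\mu(U)>0$ and $\mu$ is singular, there is a compact interval $I\subset U$
with $\mu(I)>4\lambda(I)$. For $h\le\lambda(I)$, cover $I$ by at most
$2\lambda(I)/h$ closed subintervals of length $h$. One of them has mass greater
than $2h$. Take for $y_{+}$ its first point in $S$.

Next, $U\cap S$ is infinite, and $F'=0$ almost everywhere. So there is a point
$t$, between two points of $U\cap S$, with $F'(t)=0$. Let $y_{-}$ be the last
point of $S$ in $(-\infty,t]$. Either $y_{-}=t$, or $F$ is constant on
$[y_{-},t]$. In both cases the right derivative of $F$ at $y_{-}$ is $0$. This
proves the claim.

Suppose that $x_{1},\dots,x_{n}$ are shattered with strict signs. (We start with
$n=0$.) By continuity, each pattern is realized for all $(y,y')$ in some open
rectangle $U\times U'$ which meets $S\times S$. Choose one $h\in(0,1)$, smaller
than all $x_{i}$, for which the claim holds for all of these finitely many
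intervals. By \eqref{eq:vc}, in each rectangle we have $g_{y_{+},y'_{-}}(h)>0$ and
$g_{y_{-},y'_{+}}(h)<0$. So $x_{1},\dots,x_{n},h$ are shattered with strict signs.
\end{proof}

\begin{rem}
Some questions are not settled here. In the uniform norm, Theorem
\ref{thm:main}(2) and the lower bound differ by a logarithmic factor in the number
of neurons. We have not classified IFS measures with overlaps. The networks in
Theorems \ref{thm:main} and \ref{thm:ifs} use very large and very precise weights,
and the shattering in Theorem \ref{thm:vc} has vanishing margins. So our results
describe what these networks can represent. They make no claim about the weights
found by training, and they do not contradict the experiment in \cite{JST}.
\end{rem}

\end{document}
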